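# Rising Prices Are Not Enough: Exact Ratios and Exponentially Many Worst Cases for Online Conversion with Box Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In online conversion with box constraints, a seller converts $k$ units over a known horizon $T$, at most $b$ per step, at prices with fluctuation ratio $\theta$. The classical lower bounds use a short list of price sequences that rise and then crash. We show that box constraints can require exponentially many. Let $T=2m\ge4$ and $k/b=m+\varepsilon$ with $0<\varepsilon<1$, where either $\theta$ is sufficiently large or $\varepsilon$ is sufficiently small. We compute the optimal competitive ratio exactly. A closed family of instances certifies it if and only if it contains $2^{T/2}$ explicit sequences, one for each pattern of $T/2$ rises and falls. At $\varepsilon=0$, two sequences suffice.

The proof rests on a martingale characterization of the optimal ratio that holds for all parameters. We also obtain the exact ratio when $T-k/b$ is at most one or is an integer dividing $T$. For integer $k/b$, rising sequences certify the optimal ratio exactly when $k/b$ divides $T$.

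## 1 Introduction

In online conversion (OC), a seller disposes of a divisible resource at prices revealed one at a time. For a known horizon and unrestricted trades, El-Yaniv et al. [EFKT01] showed that the optimal competitive ratio is the root $\alpha$ of

$$\alpha=H\Big[1-\Big(\frac{\alpha-1}{\theta-1}\Big)^{1/H}\Big]\tag{1}$$

with $H=T$. The hard instances climb a fixed ladder of prices and drop to the minimum at an unknown time.

Wang et al. [Wan+25] add a box constraint, which limits each trade to $b$ units. Their Theorem 1 states that (1) is achievable with $H=T-\lceil k/b\rceil+1$. They describe this guarantee as tight, in an asymptotic sense, but their finite-horizon lower bound concerns the problem without box constraints. This leaves a question:

> *How far can the known-horizon guarantee be improved under box constraints, and which instances stand in the way?*

Write $\kappa=k/b$, and call $s=T-\kappa$ the *slack*. Our contributions are the following.

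- **A characterization for all parameters.** The optimal ratio is the best constant in an inequality for the order statistics of a bounded martingale (Theorem 1). This reveals a symmetry between inventory and slack.
- **Exponentially many worst cases.** For $T=2m\ge4$ and $\kappa=m+\varepsilon$, with $\theta$ large or $\varepsilon>0$ small, we find the exact ratio. A closed family of instances proves a matching lower bound only if it contains $2^m$ specific sequences (Theorem 2). One of them changes direction $m-1$ times.
- **The exact ratio under tight rate limits.** We solve the cases where $s\le1$ or $s$ is an integer dividing $T$ (Theorem 3). The ratio stated in [Wan+25] is unattainable for $0<s<1$. For fixed integer $s\ge1$, its excess over 1 is too large by a factor that grows linearly in $\kappa$.
- **The reach of the classical instances.** For integer $\kappa$, rising instances certify the optimal ratio if and only if $\kappa$ divides $T$. The better of the rising and falling families always determines its excess over 1 within a factor $1.1$ (Theorem 4).

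### 1.1 Related Work

**Online conversion.** Rate limits appear in $k$-search [LPS09] and in later models of conversion [Sun+20, Lec+24], where the optimal ratios are those of arbitrarily long horizons. Wang et al. [Wan+16] describe the worst-case paths of a regret version of one-way trading. Bibbens et al. [Bib+26] study a known horizon with a charge on the largest trade. The closest work is [Wan+25]. Our Lemma 2 and the algorithm in Appendix C adapt the threat principle of [EFKT01] and the CR-Pursuit rule of [Lin+19].

**Martingale inequalities.** For a single selection, the reduction to martingales and the extremal ladder are due to Hill and Kertz [HK83]; see also [DP80]. Theorem 1 extends that reduction to many selections. Section 4 uses Burkholder's method of pathwise inequalities, as presented in [BN14]. Cox [Cox84] treats the related finite-horizon form of Doob's inequality. Obtaining online lower bounds by duality is standard [ACR17].

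## 2 Problem Statement

### 2.1 Online Conversion and Certificates

Scale quantities so that $b=1$ and prices so that $p_t\in[1,\theta]$. Assume $T\ge2$, $0<\kappa<T$ and $\theta>1$. An algorithm knows these parameters. After seeing $p_1,\dots,p_t$ it sells $x_t\in[0,1]$, subject to $\sum_t x_t\le\kappa$, and it earns $\mathsf{ALG}=\sum_t p_tx_t$.

For real $q\in[0,T]$, let $\operatorname{Top}_q(p)$ and $\operatorname{Bot}_q(p)$ be the maximum and minimum of $\sum y_tp_t$ over $y\in[0,1]^T$ with $\sum y_t=q$. Both are linear in $q$ between consecutive integers, and

$$\mathsf{OPT}=\operatorname{Top}_\kappa(p)=\sum\nolimits_t p_t-\operatorname{Bot}_s(p).$$

For a family $\Sigma\subseteq[1,\theta]^T$, let $\mathsf{CR}(\Sigma)$ be the infimum over algorithms of $\sup_{p\in\Sigma}\mathsf{OPT}/\mathsf{ALG}$. Put $\mathsf{CR}=\mathsf{CR}([1,\theta]^T)$. We say that $\Sigma$ *certifies* the optimal ratio if $\mathsf{CR}(\Sigma)=\mathsf{CR}$. Randomization does not help, because expected sales form a deterministic algorithm.

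The *rising* family $\Sigma_\uparrow$ consists of sequences that are nondecreasing up to some step and equal to $1$ afterwards. The *falling* family $\Sigma_\downarrow$ consists of sequences that are nonincreasing up to some step and equal to $\theta$ afterwards.

### 2.2 Normalized Prices

Put $\omega=1/(\theta-1)$. The normalized price is $u_t=\omega(p_t-1)\in[0,1]$, so $p_t$ is proportional to $u_t+\omega$. Define

$$g_\ell(x)=\ell\,(1-x^{1/\ell})\quad(\ell>0),\qquad g_0=0 .$$

This function increases in $\ell$ and decreases in $x$.

We use two standard facts about a martingale $M_1,\dots,M_T$ in $[0,1]$. For bounded adapted $y_i$ and $0\le v<1$,

$$\mathbb E\Big[\sum\nolimits_{i\ge t}y_iM_i\,\Big|\,\mathcal F_t\Big]=\mathbb E\Big[M_T\sum\nolimits_{i\ge t}y_i\,\Big|\,\mathcal F_t\Big],\tag{2}$$

$$\Pr\big[M_i\ge v\text{ for all }i\ge t\mid\mathcal F_t\big]\ge\frac{(M_t-v)^+}{1-v}.\tag{3}$$

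The second is Doob's maximal inequality for $1-M$.

A *ladder* from $y>0$ through targets $y\le y_1\le y_2\le\dots\le1$ is the martingale that at each step either moves to the next target or drops to $0$ forever. It reaches $y_i$ with probability $y/y_i$.

## 3 Optimal Ratios under Box Constraints

### 3.1 Martingale Prices

Let $D_q(x)$ be the supremum of $\mathbb E\operatorname{Top}_q(M)-qx$ over finitely valued martingales $M_1,\dots,M_T$ in $[0,1]$ with mean $x$.

**Theorem 1.** *For all parameters,*

$$\mathsf{CR}=1+\sup_{x\in[0,1]}\frac{D_\kappa(x)}{\kappa(x+\omega)},\qquad D_\kappa(x)=D_s(1-x).$$

*Moreover, any finitely valued price martingale $P$ with paths in $\Sigma$ satisfies $\mathsf{CR}(\Sigma)\ge\mathbb E\operatorname{Top}_\kappa(P)/(\kappa\,\mathbb EP_1)$.*

Appendix A proves the theorem together with the following lemma, which applies to arbitrary families.

**Lemma 1 (Witness).** *Let $0<\alpha<\mathsf{CR}(\Sigma)$. There are a finitely valued random sequence $p\in\Sigma$ and a martingale $P$ in $[1,\theta]$, for the filtration of $p$, such that*

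$$\alpha\,(\kappa\,\mathbb EP_1+S)<\mathbb E\operatorname{Top}_\kappa(p),\qquad S=\sum\nolimits_t\mathbb E(p_t-P_t)^+ .$$

We also need an online bound on $\operatorname{Top}_n$.

**Lemma 2 (Pursuit).** *Fix an integer $1\le n\le T$ and $c\in(0,1]$. Keep $n$ levels, all initially equal to $c$. When $u_t\in[0,1]$ arrives, let $\pi_t$ be the lowest level, set $w_t=\pi_t/\max(\pi_t,u_t)$, and replace that level by $\max(\pi_t,u_t)$. Then*

$$\operatorname{Top}_n(u)\le nc+\sum_t(1-w_t)u_t,\qquad\prod_tw_t\ge c^n,\qquad\sum_t(1-w_t)\le T(1-c^{n/T}).$$

*Proof.* The levels are the $n$ largest among the initial levels and the values seen so far. Step $t$ adds $(1-w_t)u_t$ to their sum and divides their product by $w_t$. The final product is at most $1$. The last claim follows from the AM–GM inequality. ∎

### 3.2 Exponentially Many Worst Cases

Let $m\ge2$, $T=2m$ and $\kappa=m+\varepsilon$ with $0<\varepsilon<1$, so that $s=m-\varepsilon$. Set $d_1=\sigma_1=(1+\sqrt{1-\varepsilon})/2$. For $j\ge2$, define $d_j\in(d_{j-1},1)$ and $\sigma_j$ by

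$$\sigma_j^2=\sigma_{j-1}^2+d_j^2,\qquad(1-d_j)(d_j+\sigma_j)=(1-d_{j-1})\,\sigma_{j-1}.\tag{4}$$

There is exactly one solution. Indeed, the function $(1-d)\big(d+\sqrt{\sigma_{j-1}^2+d^2}\big)$ decreases on $[1/2,1]$, exceeds the right side of the second equation at $d_{j-1}$, and vanishes at $1$. Put

$$r_j=\frac{\sigma_j}{\sigma_j-1+d_j}>1,\qquad a=s-\sum_{j=1}^{m-1}(1-d_j)^2,\qquad\xi=\sqrt{\omega^2+s\omega/a}-\omega .$$

Note that $3/4\le a\le m$ and

$$a\xi^2=(s-2a\xi)\,\omega.\tag{5}$$

**Definition 1 (Zigzag martingale).** Start at $M^*_1=\xi$. For $2\le t\le m$, put $j=m-t+1$ and let $Z=\max_{i<t}M_i^*$. The next value $M_t^*$ is $d_jZ$ or $r_jZ$. The last $m$ values are all $0$ or all $1$. All transition probabilities are fixed by the martingale property.

The value before step $t$ is $Z$ or $d_{j+1}Z$, which lies strictly between $d_jZ$ and $r_jZ$. Hence, provided $\xi\prod_{j<m}r_j<1$, the martingale has $2^m$ paths of positive probability. Its first $m$ moves realize every pattern of rises and falls. Let $\Sigma^*$ be the corresponding set of price sequences.

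**Theorem 2.** *Let $m\ge2$, $T=2m$ and $\kappa=m+\varepsilon$. There are thresholds $\theta_0(m,\varepsilon)<\infty$ and $\varepsilon_0(m,\theta)\in(0,1)$ with the following property. Suppose that either*

1. *$0<\varepsilon<1$ and $\theta\ge\theta_0(m,\varepsilon)$, or*
2. *$\theta>1$ and $0<\varepsilon\le\varepsilon_0(m,\theta)$.*

*Then*

$$\mathsf{CR}=\frac{T-2a\xi}{\kappa},$$

*and a closed family $\Sigma$ certifies this ratio if and only if $\Sigma\supseteq\Sigma^*$.*

**Remark 1.** Finite families are closed. So is the family of all sequences with at most $m-2$ changes of direction, which therefore admits a strictly better algorithm. At $\varepsilon=0$, two sequences certify the optimal ratio (Appendix B). Thus an arbitrarily small decrease in $b$ raises the size of the smallest certificate from $2$ to $2^{T/2}$. The theorem concerns exact optimality and does not say that smaller families are far from optimal.

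### 3.3 Tight Rate Limits

For real $N\ge1$, let $\rho_N$ be the root in $[0,1)$ of

$$\frac{\theta}{\theta-1}\,\rho=\Big(1-\frac{1-\rho}{N}\Big)^{N}.\tag{6}$$

It is unique because the right side has slope at most $1$ on $[0,1]$. It is positive for $N>1$.

**Theorem 3.** *Let $N_-=\lfloor T/\lceil s\rceil\rfloor$ and $N_+=T/\max(s,1)$. Then*

$$1+\frac s\kappa\,\rho_{N_-}\le\mathsf{CR}\le1+\frac s\kappa\,\rho_{N_+}.$$

*The bounds coincide if $s\le1$ or if $s$ is an integer dividing $T$. For fixed $\theta$, as $\kappa\to\infty$ and $s/\kappa\to0$,*

$$\mathsf{CR}-1\sim\frac s\kappa\,\rho_\infty,\qquad\rho_\infty=-W\Big(-\frac{\theta-1}{e\theta}\Big),$$

*where $W$ is the principal branch of the Lambert function.*

The proof, in Appendix B, gives an explicit algorithm. The lower bound uses falling prices.

**Remark 2.** For $0<s<1$, the formula of [Wan+25] has $H=1$ and gives ratio $1$, whereas $\mathsf{CR}=1+s\rho_T/\kappa>1$. Their Theorem 1 therefore fails in this range. For integer $s$, their formula does not depend on $\kappa$, whereas $\mathsf{CR}\le1+s/\kappa$. For example, at $\theta=4$, $\kappa=90$ and $T=100$, it gives about $1.559$, while the optimum is about $1.045$.

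### 3.4 When Rising Prices Suffice

For an integer $1\le n<T$, write $T=Nn+q$ with $0\le q<n$, and put

$$R_n(x)=(n-q)\,g_{N-1}(x)+q\,g_N(x).$$

**Theorem 4.** *Let $\kappa$ be an integer. Then*

$$\mathsf{CR}(\Sigma_\uparrow)=1+\max_{x\in[0,1]}\frac{xR_\kappa(x)}{\kappa(x+\omega)},$$

*and $\Sigma_\uparrow$ certifies the optimal ratio if and only if $\kappa$ divides $T$. With $j=\lfloor T/\min(\kappa,s)\rfloor-1\ge1$,*

$$\mathsf{CR}-1\le\Big(1+\frac1{10j^2}\Big)\Big(\max\{\mathsf{CR}(\Sigma_\uparrow),\mathsf{CR}(\Sigma_\downarrow)\}-1\Big).$$

The proof is in Appendix C.

## 4 Proof of Theorem 2

In both cases of the theorem we may assume $\xi\prod_{j<m}r_j<1$. As $\theta\to\infty$ we have $\xi\to0$. As $\varepsilon\to0$ we have $d_j,r_j\to1$, $a\to m$ and $\xi\to x_0:=1/(\sqrt\theta+1)$.

The core of the proof is a sharp inequality with a unique extremal law.

**Proposition 1.** *Under the hypotheses of Theorem 2, every martingale $M_1,\dots,M_{2m}$ in $[0,1]$, for any filtration, satisfies*

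$$\mathbb E\operatorname{Bot}_s(M)\ge2a\xi\,\mathbb EM_1-a\xi^2 .$$

*Equality holds if and only if $M$ has the law of $M^*$.*

### 4.1 Step 1: A Submartingale for the First Half

For $j\ge0$ define

$$\lambda_j=2\sum_{i\le j}d_i-\varepsilon,\qquad\mu_j=\sum_{i\le j}d_i^2,\qquad\Phi_j(z,y)=\lambda_jzy-\mu_jz^2 .$$

Then $1+\lambda_{m-1}-\mu_{m-1}=a$, and $\mu_j=\sigma_j^2$ for $j\ge1$.

**Lemma 3.** *For $j\ge1$ and $y,z\ge0$,*

$$y^2+\Phi_{j-1}(\max(z,y),y)-\Phi_j(z,y)=\begin{cases}(y-d_jz)^2,&y\le z,\\ \mu_j\,(y/r_j-z)^2,&y\ge z.\end{cases}$$

*Proof.* The first case is a direct expansion. For the second, we claim that

$$\mu_j-\lambda_j/2=(1-d_j)\sigma_j .$$

For $j=1$ both sides equal $\varepsilon/4$. From $j-1$ to $j$ the left side decreases by $d_j(1-d_j)$, and by (4) so does the right side.

When $y\ge z$, both sides of the lemma are quadratic forms in $(y,z)$. Their $z^2$ coefficients equal $\mu_j$. Their $yz$ coefficients are $-\lambda_j$ and $-2\sigma_j(\sigma_j-1+d_j)$, which agree by the claim. At $y=z$ both sides equal $(1-d_j)^2z^2$, so the $y^2$ coefficients agree too. ∎

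Let $Z_t=\max_{i\le t}M_i$ for $t\ge1$, and define

$$X_1=2a\xi M_1-a\xi^2,\qquad X_t=M_t\sum_{i<t}M_i+\Phi_{m-t+1}(Z_{t-1},M_t)\quad(2\le t\le m+1).$$

Given $\mathcal F_t$, the variable $X_{t+1}$ is affine in $M_{t+1}$. Therefore

$$\mathbb E[X_{t+1}\mid\mathcal F_t]=X_t+Q_t\qquad(1\le t\le m).\tag{7}$$

Here $Q_1=a(M_1-\xi)^2$. For $t\ge2$, $Q_t$ is the square in Lemma 3 with $j=m-t+1$, $z=Z_{t-1}$ and $y=M_t$. All the $Q_t$ vanish exactly when $M_1,\dots,M_m$ follow the moves of Definition 1. Finally,

$$X_{m+1}=BM_{m+1},\qquad B=\sum_{i\le m}M_i-\varepsilon Z_m=\operatorname{Bot}_s(M_1,\dots,M_m).$$

### 4.2 Step 2: The Second Half

Let $\underline v$ and $\bar v$ be the minimum and maximum of $M_1,\dots,M_m$. Put $C=B-(1-\varepsilon)m\underline v$, so that $0\le C\le m\bar v$. Call the first half *regular* if

$$0<\underline v\le\bar v<1\qquad\text{and}\qquad C\bar v<(1-\varepsilon)\,\underline v\,(1-\bar v).\tag{8}$$

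**Lemma 4.** *If the first half is regular, then $\mathbb E[\operatorname{Bot}_s(M)\mid\mathcal F_{m+1}]\ge X_{m+1}$. The inequality is strict when $0<M_{m+1}<1$.*

*Proof.* On every path,

$$\operatorname{Bot}_s(M)\ge(1-\varepsilon)\sum_{t>m}\min(M_t,\underline v)+C\cdot\mathbf 1\{M_t\ge\bar v\text{ for all }t>m\}.$$

If the indicator is $1$, both sides equal $B$. Otherwise, use $\operatorname{Bot}_s\ge(1-\varepsilon)\operatorname{Bot}_m$ and lower the first $m$ values to $\underline v$.

Write $y=M_{m+1}$ and $h_v(y)=\min(y,v)-vy=\min\{y(1-v),v(1-y)\}$. For $t>m+1$ use $\min(M_t,\underline v)\ge\underline vM_t$. By (3), the indicator has conditional expectation at least $y-h_{\bar v}(y)/(1-\bar v)$. Hence

$$\mathbb E[\operatorname{Bot}_s(M)\mid\mathcal F_{m+1}]-By\ge(1-\varepsilon)h_{\underline v}(y)-\frac{C\,h_{\bar v}(y)}{1-\bar v}.$$

Now apply (8), the bound $h_{\bar v}\le(\bar v/\underline v)h_{\underline v}$, and the positivity of $h_{\underline v}$ on $(0,1)$. ∎

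### 4.3 Step 3: Irregular Paths

The next lemma shows that a martingale loses by leaving the regular range.

**Lemma 5.** *There is a stopping time $\tau\in\{1,\dots,m+1\}$ with two properties. On $\{\tau=m+1\}$, the first half is regular. On $\{\tau\le m\}$, we have $\mathbb E[\operatorname{Bot}_s(M)\mid\mathcal F_\tau]>X_\tau$.*

*Proof in case 1 (large $\theta$).* Put $Z_0=\xi$ and $\Gamma=8m/(1-\varepsilon)$. Let $\tau$ be the first $t\le m$ with

$$M_t\notin[Z_{t-1}/(8m),\ \Gamma Z_{t-1}],$$

and let $\tau=m+1$ if there is none. If $\tau=m+1$, then $\xi/(8m)^2\le\underline v\le\bar v\le\Gamma^m\xi$. So $C\bar v/\underline v\le64m^3\Gamma^{2m}\xi$, and (8) holds once $\theta$ is large.

We have $\lambda_j\le2j$, $\mu_j>1/4$ for $j\ge1$, and $3/4\le a\le m$. Thus, for $t\le m$,

$$X_t\le2mZ_{t-1}M_t-Z_{t-1}^2/4 .$$

Suppose $\tau=t\le m$, and write $y=M_t$. If $y<Z_{t-1}/(8m)$, then $X_t<0$ and we are done.

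Otherwise $y>\Gamma Z_{t-1}$. Only $t-1<m$ values precede step $t$, so the $m$-th smallest value of $M$ is at least $\min_{i\ge t}M_i$. By (3), this minimum is at least $y/2$ with conditional probability at least $y/2$. Therefore

$$\mathbb E[\operatorname{Bot}_s(M)\mid\mathcal F_t]\ge(1-\varepsilon)y^2/4>2mZ_{t-1}y\ge X_t .$$

*Proof in case 2 (small $\varepsilon$).* We first treat the limit $\varepsilon=0$. Fix $t\le m$ and write $y=M_t$. Let $\widetilde M$ be $M$ with its first $t-1$ values replaced by $x_0$. Put

$$X_t^0(y)=(2m-t+1)x_0y-(m-t+1)x_0^2 .$$

Apply Lemma 2 to $\widetilde M$ with $n=m$ and $c=x_0^2$. Then $w_i=x_0$ for $i<t$, and $w_t=x_0^2/\max(x_0^2,y)$.

The function $\psi(w)=w-x_0-x_0\ln(w/x_0)$ is nonnegative and vanishes only at $x_0$. Since $\prod_iw_i\ge x_0^{2m}$,

$$\sum\nolimits_{i\ge t}w_i\ge(2m-t+1)x_0+\psi(w_t).$$

Lemma 2 also gives $\operatorname{Bot}_m(\widetilde M)\ge\sum_iw_i\widetilde M_i-mx_0^2$. By (2), the conditional expectation of $\operatorname{Bot}_m(\widetilde M)$ is at least $X_t^0(y)+y\psi(w_t)$. It is also nonnegative. Hence

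$$\mathbb E[\operatorname{Bot}_m(\widetilde M)\mid\mathcal F_t]\ge X_t^0(y)+\Delta_t(y),\qquad\Delta_t(y)=\max\{y\psi(w_t),\,-X_t^0(y)\}.\tag{9}$$

The function $\Delta_t$ is continuous, and it is positive on $[0,1]\setminus\{x_0\}$.

We now choose $0<\eta_1\le\dots\le\eta_m$, independently of $M$. Let $\tau$ be the first $t\le m$ with $|M_t-x_0|>\eta_t$, or $m+1$ if there is none.

Choose $\eta_m$ so that (8) holds on $\{\tau=m+1\}$ for all small $\varepsilon$. This is possible because $C\to0$ and $\underline v,\bar v\to x_0$ as $\eta_m,\varepsilon\to0$.

Suppose $\eta_t$ has been chosen. Then $\Delta_t(y)\ge\delta_t$ for some $\delta_t>0$ whenever $|y-x_0|\ge\eta_t$. On $\{\tau=t\}$,

$$\operatorname{Bot}_s(M)\ge\operatorname{Bot}_m(\widetilde M)-m\eta_{t-1}-\varepsilon ,$$

where $\eta_0=0$. On the same event, $X_t-X_t^0(M_t)\to0$ uniformly as $\eta_{t-1},\varepsilon\to0$. Choose $\eta_{t-1}$ (if $t>1$) and restrict $\varepsilon$ so that these errors total less than $\delta_t$. Then (9) gives the strict inequality on $\{\tau=t\}$. After $m$ rounds, the restrictions define $\varepsilon_0>0$. ∎

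### 4.4 Step 4: The Optimal Ratio

Lemmas 4 and 5, followed by optional stopping in (7), give

$$\mathbb E\operatorname{Bot}_s(M)\ge\mathbb EX_\tau=\mathbb EX_1+\mathbb E\sum\nolimits_{t<\tau}Q_t\ge\mathbb EX_1 .$$

Equality forces $\tau=m+1$, $Q_1=\dots=Q_m=0$ and $M_{m+1}\in\{0,1\}$ almost surely. The values $0$ and $1$ are absorbing, and two-point martingale transitions are determined by their endpoints. So $M$ has the law of $M^*$.

Conversely, $M^*$ has $\operatorname{Bot}_s(M^*)=X_{m+1}$ and all $Q_t=0$, so it attains equality. This proves Proposition 1.

Now let $M$ have mean $x$, and let $P=1+M/\omega$. Proposition 1 and (5) give

$$\frac{\mathbb E\operatorname{Top}_\kappa(P)}{\kappa\,\mathbb EP_1}=1+\frac{sx-\mathbb E\operatorname{Bot}_s(M)}{\kappa(x+\omega)}\le1+\frac{s-2a\xi}{\kappa},\tag{10}$$

with equality exactly for the law of $M^*$. By Theorem 1, $\mathsf{CR}=(T-2a\xi)/\kappa$, and every family containing $\Sigma^*$ certifies it. By (5), $\mathsf{CR}>1$.

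### 4.5 Step 5: Every Sequence Is Needed

Let $\Sigma$ be closed with $\mathsf{CR}(\Sigma)=\mathsf{CR}$. Apply Lemma 1 along a sequence $\alpha\uparrow\mathsf{CR}$, and pass to a weak subsequential limit $(p,P)$ in the compact set $[1,\theta]^{2T}$.

Then $p\in\Sigma$ almost surely. The process $P$ is a martingale for the joint filtration, since this property can be tested against continuous functions of the past. With $S$ as in Lemma 1, continuity and (10) give

$$\mathsf{CR}\,(\kappa\,\mathbb EP_1+S)\le\mathbb E\operatorname{Top}_\kappa(p)\le\mathbb E\operatorname{Top}_\kappa(P)+S\le\mathsf{CR}\,\kappa\,\mathbb EP_1+S .$$

Since $\mathsf{CR}>1$, we have $S=0$, and equality holds throughout. Thus $P$ has the law of $1+M^*/\omega$. Almost surely, $p\le P$ coordinatewise and $\operatorname{Top}_\kappa(p)=\operatorname{Top}_\kappa(P)$.

Because $\operatorname{Top}_\kappa=(1-\varepsilon)\operatorname{Top}_m+\varepsilon\operatorname{Top}_{m+1}$, we also have $\operatorname{Top}_m(p)=\operatorname{Top}_m(P)$. Hence $p$ and $P$ agree on the $m$ largest coordinates of $P$ whenever that set is unique. There are two cases.

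- If $P_{m+1}=\theta$, that set is the second half.
- If $P_{m+1}=1$, that set is the first half. The second halves also agree, because $1\le p_t\le P_t=1$ there.

So the second halves always agree. Whether the first halves agree is determined by the joint history up to step $m$. Given that history, $P_{m+1}=1$ has positive probability, so the first halves agree almost surely as well.

Thus $p=P$ almost surely. Every sequence in $\Sigma^*$ has positive probability, and therefore lies in $\Sigma$. ∎

## 5 Conclusion and Future Work

Under box constraints, the optimal known-horizon ratio is the value of an extremal problem for martingales. Rising ladders solve it for integer $k/b$ dividing $T$, and falling ladders solve it for integer slack dividing $T$. In the regimes of Theorem 2, its unique solution is a full binary tree of price paths.

We do not have a closed form for all parameters. Two questions remain: whether exponentially large certificates are also necessary for some integer values of $k/b$, and whether the optimal ratio can be computed to accuracy $\delta$ in time polynomial in $T$ and $\log(1/\delta)$.

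# Appendix

## A Proof of Lemma 1 and Theorem 1

**Lemma 6 (Completion).** *Let $0\le K\le T$. Any online decisions $y_t\in[0,1]$ can be changed online into $\hat y_t\in[0,1]$ with $\sum\hat y_t=K$. On each input, either $\hat y\ge y$ or $\hat y\le y$ coordinatewise.*

*Proof.* With $K'$ units left at step $t$, take the point of $[\max(0,K'-(T-t)),\min(1,K')]$ nearest to $y_t$. If the first change is downward, nothing remains, and all later decisions are $0$. If it is upward, all later decisions are $1$. ∎

**Proof of Lemma 1.** Algorithms form a compact subset of a product of intervals, with one interval for each price prefix. Being $\alpha$-competitive on a given sequence is a closed condition. Hence some finite $\Sigma_0\subseteq\Sigma$ admits no $\alpha$-competitive algorithm.

Consider the following game. The seller chooses online decisions $y_t\in[0,1]$ with no budget constraint. The adversary chooses $(p,\Lambda)\in\Sigma_0\times\{1,\theta\}$. The payoff is

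$$\alpha\Big[\sum\nolimits_ty_tp_t+\Lambda\Big(\kappa-\sum\nolimits_ty_t\Big)\Big]-\operatorname{Top}_\kappa(p).$$

By Lemma 6 with $K=\kappa$, the feasible algorithm $\hat y$ earns at least the smaller of the two values of the bracket. So every $y$ has negative payoff against some pair.

The payoff is affine in $y$, which ranges over a finite-dimensional cube. The minimax theorem therefore gives a distribution of $(p,\Lambda)$ against which every $y$ has negative expected payoff. Put $P_t=\mathbb E[\Lambda\mid p_1,\dots,p_t]$ and $y_t=\mathbf 1\{p_t>P_t\}$. The bracket then has expectation $\kappa\,\mathbb EP_1+S$. ∎

**Proof of Theorem 1.** On a price martingale $P$, identity (2) shows that every algorithm earns at most $\kappa\,\mathbb EP_1$ in expectation. This proves the last assertion.

Conversely, let $1\le\alpha<\mathsf{CR}$ and apply Lemma 1. Since $\mathbb E\operatorname{Top}_\kappa(p)\le\mathbb E\operatorname{Top}_\kappa(P)+S$, we obtain $\mathbb E\operatorname{Top}_\kappa(P)>\alpha\kappa\,\mathbb EP_1$. (If $\mathsf{CR}=1$, a constant martingale suffices.) So $\mathsf{CR}$ is the supremum of these ratios. Substituting $P=1+M/\omega$ gives the formula.

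The symmetry follows by taking expectations in

$$\operatorname{Top}_\kappa(M)=\sum\nolimits_tM_t-s+\operatorname{Top}_s(1-M).\qquad∎$$

## B Proof of Theorem 3

**Upper bound.** Put $N=N_+$, $\rho=\rho_N$, $\alpha=1+s\rho/\kappa$ and $c=\rho(1+\omega)$. By (6), $0<c\le1$ and $g_N(c)=1-\rho$.

Run Lemma 2 on $\bar u_t=1-u_t$, and write $w^{(n)}$ for the weights with $n$ levels.

- If $s\le1$, set $y_t=s(1-w_t^{(1)})$.
- If $s>1$, write $s=n+f$ with $n$ an integer and $0\le f<1$. Set $y_t=(1-f)(1-w_t^{(n)})+f(1-w_t^{(n+1)})$.

In both cases,

$$\operatorname{Top}_s(\bar u)\le sc+\sum\nolimits_ty_t\bar u_t,\qquad\sum\nolimits_ty_t\le s\,g_N(c)=s(1-\rho).$$

The second case uses the concavity of $n\mapsto T(1-c^{n/T})$. By Lemma 6, increase $y$ online to $\hat y$ with sum exactly $s(1-\rho)$. The algorithm sells

$$x_t=(1-\hat y_t)/\alpha .$$

These sales lie in $[0,1]$ and sum to $\kappa$. Since $p_t=\theta-\bar u_t/\omega$ and $c/\omega=\rho\theta$,

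$$\sum\nolimits_t\hat y_tp_t\le\theta s(1-\rho)-\frac{\operatorname{Top}_s(\bar u)-sc}{\omega}=\theta s-\frac{\operatorname{Top}_s(\bar u)}{\omega}=\operatorname{Bot}_s(p).$$

Thus $\alpha\,\mathsf{ALG}\ge\sum_tp_t-\operatorname{Bot}_s(p)=\mathsf{OPT}$.

**Lower bound.** Now put $N=N_-$ and $\rho=\rho_N$. The case $N=1$ is trivial, since $\rho_1=0$. Otherwise let $\beta=1-(1-\rho)/N$ and $y=\beta^{N-1}$.

Take the ladder from $y$ through $\beta^{N-2},\dots,\beta,1$, and hold each of its $N$ values for at least $\lceil s\rceil$ steps. Then $\operatorname{Top}_s$ is $s$ times the maximum, and the expected maximum is $y+yg_{N-1}(y)$. Theorem 1 gives

$$\mathsf{CR}\ge1+\frac s\kappa\cdot\frac{y\,g_{N-1}(y)}{1+\omega-y}.$$

The last fraction equals $\rho$, because $y\,(g_{N-1}(y)+\rho)=\beta^N=\rho(1+\omega)$. The hard prices are the reflection of this ladder, so they lie in $\Sigma_\downarrow$. When $s=\kappa$ is an integer, there are just two paths.

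**Asymptotics.** In the stated limit, $N_\pm\to\infty$. The right side of (6) converges uniformly on $[0,1]$ to $e^{\rho-1}$. The limiting equation has the unique root $\rho_\infty$ in $[0,1]$. ∎

## C Proof of Theorem 4

### C.1 Ladder Bounds

Suppose the first $n$ values are $v_1,\dots,v_n\in(0,1)$. Choose nonnegative integers $\ell_i$ summing to $T-n$. Give $v_i$ the targets $v_i^{1-l/\ell_i}$ for $l=1,\dots,\ell_i$.

If all targets are at least $v_n$, continue with the ladder from $v_n$ through the sorted targets. For each $i$, select the last of its targets that is reached, or $v_i$ if none is. The $l$-th target contributes an expected gain of $v_n(1-v_i^{1/\ell_i})$. Hence

$$\mathbb E[\operatorname{Top}_n(M)\mid\mathcal F_n]\ge\sum\nolimits_iv_i+v_n\sum\nolimits_ig_{\ell_i}(v_i).\tag{11}$$

Write $T=Nn+q$. Take all $v_i=x$, with $q$ lengths equal to $N$ and the rest equal to $N-1$. This rising martingale gives the left inequality in

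$$xR_n(x)\le D_n(x)\le nx\,g_\nu(x),\qquad\nu=T/n-1.\tag{12}$$

For the right inequality, Lemma 2 and (2) give $\mathbb E\operatorname{Top}_n(M)\le nc+nx\,g_{\nu+1}(c)$. Choose $c=x^{1+1/\nu}$. Both inequalities are trivial at $x=0$ and $x=1$.

### C.2 The Ratio on Rising Instances

Let $n=\kappa$, and let $\alpha$ be the claimed value of $\mathsf{CR}(\Sigma_\uparrow)$. The rising martingale above proves $\mathsf{CR}(\Sigma_\uparrow)\ge\alpha$.

For the converse, put $A=(\alpha-1)n\omega$. Let $O_t$ be the sum of the $n$ largest among $u_1,\dots,u_t$, padded with zeros. Define

$$z_t=\frac{(O_t-A)^+-(O_{t-1}-A)^+}{u_t}\in[0,1],$$

with $z_t=0$ if $u_t=0$. We claim that $\sum z_t\le\alpha n$ on $\Sigma_\uparrow$.

Replacing the prices after the crash by the last price before it can only increase this sum. So assume that $u$ is nondecreasing. Let $t_0$ be the first step with $O_t>A$; if there is none, the sum is zero. Put $x=u_{t_0}$, and set $u_i=0$ for $i\le0$. Then

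$$\sum_tz_t=-\frac Ax+\sum_{t_0-n<i\le t_0}\Big[\frac{u_i}x+\sum_{l\ge1,\ i+ln\le T}\Big(1-\frac{u_{i+(l-1)n}}{u_{i+ln}}\Big)\Big].$$

Each bracket belongs to one residue class modulo $n$. If that class has $\ell+1$ members in $\{1,\dots,T\}$, the bracket is at most $1+g_\ell(x)$:

- If $i\ge1$, raising $u_i$ to $x$ does not decrease the bracket. Then apply AM–GM to its at most $\ell$ ratios.
- If $i\le0$, the term $l=1$ equals $1$. By AM–GM, the rest is at most $g_\ell(u_{i+n})\le g_\ell(x)$.

Thus $\sum z_t\le n+R_n(x)-A/x\le\alpha n$, by the definition of $\alpha$.

Sell $z_t/\alpha$ and complete the sales to $n$ by Lemma 6. This gives

$$\omega\,\mathsf{ALG}\ge\frac{O_T-A}{\alpha}+n\omega=\frac{O_T+n\omega}{\alpha}=\frac{\omega\,\mathsf{OPT}}{\alpha}.$$

### C.3 Divisibility

If $q=0$, the two sides of (12) coincide. Theorem 1 then gives $\mathsf{CR}=\mathsf{CR}(\Sigma_\uparrow)$.

Suppose $1\le q<n$. Let $x\in(0,1)$ attain the maximum defining $\alpha$. Keep the first $n-1$ values at $x$, and let the $n$-th be $x-\eta$ or $x+\eta$ with equal probability.

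Give the $n$-th value length $N$ in the first case and $N-1$ in the second. In each case, assign the other lengths so that exactly $q$ of all the lengths equal $N$ and the rest equal $N-1$. For small $\eta$, all targets exceed $x+\eta$. So (11) yields

$$D_n(x)\ge xR_n(x)+\frac{x\eta}2\big(g'_{N-1}(x)-g'_N(x)\big)+O(\eta^2).$$

We have $g'_\ell(x)=-x^{1/\ell-1}$ for $\ell\ge1$ and $g_0'=0$, so the coefficient of $\eta$ is positive. Hence $\mathsf{CR}>\mathsf{CR}(\Sigma_\uparrow)$.

### C.4 The Approximation Factor

Let $n=\min(\kappa,s)$, so that $\nu\in[j,j+1)$, and fix $x\in(0,1)$. The quantity $R_n(x)/n$ is the linear interpolation of $\ell\mapsto g_\ell(x)$ between $j$ and $j+1$, evaluated at $\nu$.

With $z=\ln(1/x)/\ell$, for $\ell\ge j$ we have

$$-\partial_\ell^2g_\ell(x)=\frac{z^2}{e^z-1}\cdot\frac{g_\ell(x)}{\ell^2}\le\frac45\cdot\frac{g_j(x)}{j^2}.$$

Here we used $e^z-1\ge z+z^2/2+z^3/6\ge5z^2/4$ and the fact that $g_\ell(x)/\ell^2$ decreases in $\ell$.

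The interpolation error is at most one eighth of this bound, and $g_j(x)\le R_n(x)/n$. So (12) gives

$$D_n(x)\le\Big(1+\frac1{10j^2}\Big)\,xR_n(x).$$

If $n=\kappa$, apply Theorem 1 with the rising martingale of Section C.1. If $n=s$, use its reflection, whose paths lie in $\Sigma_\downarrow$, together with $D_\kappa(1-x)=D_s(x)$. ∎
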